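# Beyond the Forward Rate: A Wasserstein Coupled Particle Filter without Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel particle filters are judged by whether they retain the forward rate, the variance decay of two Euler paths driven by one Brownian motion. We ask whether the Wasserstein coupling of Ballesio, Jasra, von Schwerin and Tempone can exceed this rate. It can, if it is also applied between observations, to decide at every time step which fine and coarse particles share an increment. Consider a uniformly elliptic diffusion in $\mathbb R^d$ with bounded $\alpha$-Hölder coefficients. With $N$ particles and step $h$, we prove that a level difference has mean square error at most $CN^{-1}(h^\alpha+N^{-\min(2\alpha,1)/d}(\log 2N)^{d+3})$. This holds for all $\alpha\in(0,1)$ and all $d$, so it covers equations that have no strong solution. In a scalar example, no way of sharing increments improves the exponent of $h$. In the same example the forward variance is of strictly larger order for every $\alpha$, and does not tend to zero if $\alpha<1/2$. An implementation with nearly linear cost per step gives a polynomial saving over the single-level cost bound in every dimension.

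## 1 Introduction

A diffusion observed with noise at discrete times is a standard hidden Markov model. Its filter is usually computed by discretizing the diffusion with the Euler scheme and running a particle filter (PF) [7]. The multilevel Monte Carlo (MLMC) method [10] writes the finest filter as a telescoping sum over step sizes, and each difference is estimated by two coupled PFs. The saving depends on how fast the variance of a difference decays with the step $h$.

The accepted benchmark is the *forward rate*: the decay obtained without data, when a fine and a coarse path share a Brownian motion. The multilevel PF of [14] loses half of this rate in its resampling step. Optimal transport at the observation times was proposed as a remedy in [11, 21]. Ballesio et al. [2] resample from the Wasserstein coupling in one dimension, and show that the asymptotic variance then retains the forward rate for non-constant diffusion coefficients. Time-uniform bounds are given in [15]. The recent transport filters [4, 23] also take the coupling of the dynamics as their input.

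For rough coefficients there is little to retain. Suppose that the diffusion coefficient is $\alpha$-Hölder. In one dimension, the bounds of [12] on the forward variance are of order $h^{\alpha-1/2}$ for $\alpha>1/2$ and $1/|\log h|$ for $\alpha=1/2$. For $\alpha<1/2$ the equation may have no strong solution [3].

Our question comes from the variance bound in [2]. There, the distance between paired particles has two parts. One is the strong error accumulated since the last resampling. The other is a distance between the fine and coarse *laws*, which is a weak error. The coupling therefore erases all earlier strong error. *If it is applied at every time step, is the forward rate still a limit, and is strong convergence needed at all?*

The answer to both questions is no. Between observations we use the coupling only to decide which particles share the next Brownian increment, so each of the two clouds remains an ordinary bootstrap PF. Theorem 3.1 gives the variance rate $h^\alpha$, for every $\alpha\in(0,1)$ and in every dimension, with an explicit remainder for finite $N$. Theorem 4.1 shows that this rate is the best possible among all rules for sharing increments, and that it is strictly better than the forward rate. To our knowledge, no multilevel PF has been shown to exceed the forward rate. Nor do we know of a polynomial multilevel variance bound for this class of equations when $\alpha\le1/2$ or $d\ge2$, even without data.

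Several earlier ideas are related. The closest algorithm is that of [11], which pairs two ensembles by optimal assignment after each observation and studies the variance numerically. The maximally coupled PF of [15] does not rest on a strong error either, but it needs the transition density over a whole observation interval, which is unavailable for a multi-step Euler scheme. The weak MLMC schemes of [5, 19] couple one pair of paths at a time, for Lipschitz coefficients. Sorting at every step is the basis of array-RQMC and sequential quasi-Monte Carlo [18, 9], where it changes the law of a single cloud. Coupling noises through optimal transport is a known proof device in kinetic theory [8].

We also need two facts about the Euler scheme itself. One is a weak error bound of order $h^\alpha$; the order in [20, 16], where the coefficients may depend on time, is $h^{\alpha/2}$. The other is a lower bound on the forward variance, in the spirit of [3]. Both are proved for completeness, and no priority is claimed for them.

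Section 2 gives the model and the algorithm. Section 3 states the error bound and the resulting cost, and Section 4 states the lower bounds. The appendices contain an algorithm listing and the proofs.

## 2 Model and Algorithm

### 2.1 Notations

We write $\mu(\varphi)$, $\mu Q$ and $Q\varphi$ for the usual operations on a measure $\mu$, a kernel $Q$ and a function $\varphi$. The supremum norm is $\|\cdot\|$, the norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$, and that of $L^q(\mathbb R^d)$ is $\|\cdot\|_{L^q}$. Set $V(x)=1+|x|$. For $\theta\in(0,1]$ and a signed measure $\xi$ of total mass zero, let
$$[\psi]_\theta=\sup_{x\ne y}\frac{|\psi(x)-\psi(y)|}{|x-y|^\theta},\qquad |\xi|_\theta=\sup\{\xi(\psi):[\psi]_\theta\le1\}.$$
By Kantorovich–Rubinstein duality, $\mathcal W_\theta(\mu,\nu)=|\mu-\nu|_\theta$ is the smallest mean of $|x-y|^\theta$ over couplings of the probability measures $\mu$ and $\nu$.

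Constants $c,C>0$ may depend on the model, the time horizon $n$, the test function and the exponents in a statement. They never depend on the step size, the number of particles or the coupling rule.

### 2.2 Partially Observed Diffusion

The signal solves
$$dZ_t=a(Z_t)\,dt+b(Z_t)\,dW_t,\qquad Z_0=x^*\in\mathbb R^d .$$
The observation at time $p+1$ has likelihood $G_p$. We assume the following throughout.

**(D)** For some $\alpha\in(0,1)$, the coefficients $a$ and $b$ are bounded and $\alpha$-Hölder. The matrix $\Sigma=bb^T$ is uniformly positive definite.

**(A)** Each $G_p$ is positive, bounded and continuously differentiable, with $\|V\nabla G_p\|<\infty$.

Assumption (A) covers observations of the state in Gaussian noise, and the forward problem $G_p\equiv1$. Under (D) there is a unique weak solution [22]. Let $P_t$ be its semigroup and $\mathcal L$ its generator. The predictors $\eta_p$ and filters $\bar\eta_p$ are
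$$\bar\eta_{-1}=\delta_{x^*},\qquad \eta_p=\bar\eta_{p-1}P_1,\qquad \bar\eta_p=\Psi_p(\eta_p),\qquad \Psi_p(\mu)(\varphi)=\frac{\mu(G_p\varphi)}{\mu(G_p)} .$$
Let $Q^l_t$ be the kernel over time $t$ of the Euler scheme with step $h_l=2^{-l}$. Replacing $P_1$ by $Q^l_1$ defines $\eta^l_p$ and $\bar\eta^l_p$. When $l\ge1$ is fixed, we write $h=h_l$, and the superscripts $f$ and $c$ stand for the levels $l$ and $l-1$.

### 2.3 Coupling Rules

A *rule* $\Gamma$ assigns a coupling $\Gamma(\mu,\nu)$ to two weighted clouds $\mu,\nu$ of $N$ points each. It may use fresh auxiliary randomness at each call. If all weights equal $1/N$, the coupling must be given by a permutation. For $K\ge1$, we call $\Gamma$ a *$(\theta,K)$-rule* if, for all $\mu$ and $\nu$,
$$\mathbb E\int(|x-y|\wedge1)^\theta\,\Gamma(\mu,\nu)(d(x,y))\le K\{\mathcal W_\theta(\mu,\nu)+N^{-1}\}.\tag{1}$$
We use three rules.

- The *sorting rule*, for $d=1$, is the inverse distribution function coupling of [2]. It is optimal for $\mathcal W_1$, so it is a $(1,1)$-rule.
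- The *optimal rule* for $\mathcal W_\theta$ is a $(\theta,1)$-rule in any dimension. For equal weights it can be taken to be a permutation, by Birkhoff's theorem.
- The *dyadic rule* of Appendix A is a $(\theta,C\log 2N)$-rule in any dimension. It costs $\mathcal O(N\log^2 2N)$ operations.

### 2.4 Algorithm

**Algorithm 1.** Set $\bar\eta^{N,f}_{-1}=\bar\eta^{N,c}_{-1}=\delta_{x^*}$. For $p=0,1,\dots$, perform the following steps, in which $t\in[0,1]$ is the time within interval $p$.

1. Sample $N$ pairs $(X^i_0,Y^i_0)$ independently from $\Gamma(\bar\eta^{N,f}_{p-1},\bar\eta^{N,c}_{p-1})$. Let $\pi_0$ be the identity permutation, and take new independent Brownian motions $W^1,\dots,W^N$.
2. Write $\mu^f_t=N^{-1}\sum_i\delta_{X^i_t}$ and $\mu^c_t=N^{-1}\sum_j\delta_{Y^j_t}$. For $t=0,2h,\dots,1-2h$:
   - (a) if $t>0$, let $\pi_t$ be the permutation given by $\Gamma(\mu^f_t,\mu^c_t)$;
   - (b) advance $X^i$ by two Euler steps of size $h$ and $Y^{\pi_t(i)}$ by one step of size $2h$, both using the increments of $W^i$ on $[t,t+2h]$.
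3. For $\star\in\{f,c\}$, set $\eta^{N,\star}_p=\mu^\star_1$ and $\bar\eta^{N,\star}_p=\Psi_p(\eta^{N,\star}_p)$.

With the sorting rule and every $\pi_t$ equal to the identity, this is the algorithm of [2]. The only new operation is step 2(a).

That step does not change the law of either cloud. Extend $\pi_t$ to be constant on each coarse step. Then $Y^j$ is the Euler scheme driven by
$$B^j_t=\sum_i\int_0^t\mathbb I\{\pi_s(i)=j\}\,dW^i_s .$$
By Lévy's characterization, $B^1,\dots,B^N$ are independent Brownian motions in the filtration of the algorithm. Let $\mathcal F_p$ be the information available just before the draws in step 1, including the coupling from which they are drawn. We obtain the following property.

**(I)** Given $\mathcal F_p$, the pairs $(X^i_0,Y^i_0)$ are i.i.d., the paths $X^i$ are i.i.d., and the paths $Y^j$ are i.i.d.

The *pairs of paths* are in general dependent.

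## 3 Theoretical Results

### 3.1 Finite Sample Error

Define the error of the estimated difference of predictors by
$$\Delta^N_n(\varphi)=[\eta^{N,f}_n-\eta^{N,c}_n](\varphi)-[\eta^f_n-\eta^c_n](\varphi),$$
and define $\bar\Delta^N_n(\varphi)$ in the same way for the filters. Set
$$\beta=\min(2\alpha,1).$$

**Theorem 3.1.** *Assume (D) and (A). Let $\theta\in[\beta,1]$, $\gamma=\beta/\theta$ and $\varrho=N^{-\theta/d}(\log2N)^{d+3}$. For any $n\ge0$ and any bounded Lipschitz $\varphi$, there is a $C<\infty$ such that for all $l\ge1$, all $N\ge1$ and every $(\theta,K)$-rule,*
$$\mathbb E[\Delta^N_n(\varphi)^2]+\mathbb E[\bar\Delta^N_n(\varphi)^2]\le\frac CN\Big\{(Kh^\alpha)^\gamma+(K^2\varrho)^{\gamma/(2-\gamma)}\Big\}.$$
*The bound on $\Delta^N_0(\varphi)$ also holds for unbounded Lipschitz $\varphi$.*

The proof is in Appendix B. For the optimal rule with $\theta=\beta$, the bound is
$$\frac CN\Big\{h^\alpha+N^{-\beta/d}(\log 2N)^{d+3}\Big\}.\tag{2}$$
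If $d=1$ and $\alpha\ge1/2$, sorting achieves (2). If $d=1$ and $\alpha<1/2$, sorting still gives a polynomial rate:
$$\frac CN\Big\{h^{2\alpha^2}+\big(N^{-1}\log^42N\big)^{\alpha/(1-\alpha)}\Big\}.$$
In this range, (2) is obtained from the concave transport cost $|x-y|^{2\alpha}$.

The reason for the gain is as follows. For a single pair, a separation $w$ produces noise of size $w^\alpha$, which is much larger than $w$. For two clouds, what matters is the difference of the empirical measures, and there the noise is averaged over the particles. The proof shows that the mean pairing cost $S$ satisfies $S\le C(h^\alpha+\varrho+\sqrt{\varrho S})$ when $\gamma=K=1$. This forces $S\le C(h^\alpha+\varrho)$, whether or not pathwise uniqueness holds.

### 3.2 Multilevel Considerations

Run a PF at level $0$ with $N_0$ particles, and Algorithm 1 at each level $1\le l\le L$ with $N_l$ particles. Let $\widehat\eta_n(\varphi)$ be the level $0$ estimate of the filter plus the $L$ estimated differences.

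**Corollary 3.1.** *Assume (D) and (A), and use the dyadic rule with $\theta=\beta$. If $d=1$ and $\alpha\ge1/2$, sorting may be used instead. Let $\varphi$ be bounded and Lipschitz. For $\epsilon\in(0,1/2)$, one can choose $L$ and $N_0,\dots,N_L$ so that $\|\widehat\eta_n(\varphi)-\bar\eta_n(\varphi)\|_2\le C\epsilon$, at a total cost, including all couplings, of at most*
$$C\,\epsilon^{-\frac1\alpha-\frac{2d}{d+\beta}}\,|\log\epsilon|^{d+9}.$$

*Proof.* Take
$$L=\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil,\qquad N_l=\big\lceil L^{d+7}\big(\epsilon^{-2}h_l^\alpha+\epsilon^{-2d/(d+\beta)}\big)\big\rceil .$$
By Lemma B.2, the discretization bias is at most $C\epsilon$, and the squared error at level $0$ is at most $C/N_0\le C\epsilon^2L^{-2}$. Since $\log 2N_l\le CL$, Theorem 3.1 bounds the squared error at level $l\ge1$ by
$$C\big(Lh_l^\alpha N_l^{-1}+L^{d+5}N_l^{-1-\beta/d}\big)\le C\epsilon^2L^{-2}.$$
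Minkowski's inequality gives the accuracy. The cost is at most
$$CL^2\sum_{l=0}^LN_lh_l^{-1}\le CL^{d+9}\epsilon^{-1/\alpha}\big(\epsilon^{-1}+\epsilon^{-2d/(d+\beta)}\big),$$
and $2d/(d+\beta)\ge1$. ∎

The table compares cost bounds of the form $\epsilon^{-r}$, ignoring logarithms. Every row uses the same bias bound $h^\alpha$, so the differences come from the coupling alone.

| Method | Range | Exponent $r$ |
|---|---|---|
| Single-level PF | all $d$ and $\alpha$ | $2+1/\alpha$ |
| Multilevel, at the forward rate of [12] | $d=1$, $\alpha\ge1/2$ | $1+3/(2\alpha)$ |
| Algorithm 1, sorting rule | $d=1$, $\alpha\ge1/2$ | $1+1/\alpha$ |
| Algorithm 1, dyadic rule | all $d$ and $\alpha$ | $2d/(d+\beta)+1/\alpha$ |

## 4 An Example

To compare actual variances, take $d=1$, $a=0$ and
$$b(x)=1+\sum_{j\ge0}2^{-j\alpha}\big(1+\cos(2^jx)\big).\tag{3}$$
This Weierstrass function satisfies (D). We use $\varphi(x)=x$, as in the experiments of [2], and consider the first predictor. The error $\Delta^N_0(\varphi)$ is centred. Set
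$$\ell(h)=\begin{cases}1,&\alpha<1/2,\\ |\log h|^{-1},&\alpha=1/2,\\ h^{\alpha-1/2},&\alpha>1/2.\end{cases}$$

**Theorem 4.1.** *For the model (3), there is a $c>0$ such that the following hold for all sufficiently large $l$ and all $N\ge1$.*

*(i) If the permutations $\pi_t$ are chosen in any non-anticipating way, possibly at random, then $N\,\mathbb E[\Delta^N_0(\varphi)^2]\ge c\,h^\alpha$.*

*(ii) If every $\pi_t$ is the identity, then $N\,\mathbb E[\Delta^N_0(\varphi)^2]\ge c\,\ell(h)^2$.*

The proof is in Appendix D.

**Conclusions of the example.** By (2) and part (i), the optimal rule with $\theta=\beta$ has variance of exact order $h^\alpha/N$ once $\varrho\le h^\alpha$, and no other rule has a smaller order. Part (ii) describes standard MLMC, and also the filters of [2, 14] at the first observation time. Since $\ell(h)^2/h^\alpha$ tends to infinity polynomially for every $\alpha<1$, Algorithm 1 strictly beats the forward rate. For $\alpha<1/2$, the forward variance does not decay at all.

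Taking $N=1$ in part (ii) shows that the second term in (2) cannot simply be deleted. We do not claim that its exponent is sharp, or that the cost in Corollary 3.1 is optimal among all algorithms. As in [2], our constants depend on the time horizon.

## Appendix A. Algorithm Listing

Approximating transport by a randomly shifted grid is a known technique; see [13]. We give the version that we need.

**Algorithm 2 (dyadic rule).**

1. Set $J=\lceil\theta^{-1}\log_2N\rceil$ and draw $U$ uniformly from $[0,1)^d$. Let $\mathcal D_j$ be the partition into the cubes $U+2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$.
2. For $j=J,\dots,0$, visit each occupied cube of $\mathcal D_j$. While it contains a point of each cloud with unmatched mass, match as much mass as possible between two such points.
3. Match the remaining mass in the same way, ignoring positions.

**Complexity.** Each match exhausts a point, so there are at most $2N$ matches, and equal weights give a permutation. Grouping the points by cube takes one sort per level. The total cost is $\mathcal O(N\log^22N)$.

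**Lemma A.1.** *Algorithm 2 satisfies (1) with $K=C\log2N$.*

*Proof.* The mass left unmatched after level $j$ is $m_j=\frac12\sum_{A\in\mathcal D_j}|\mu(A)-\nu(A)|$. Mass matched at level $j$ travels at most $\sqrt d\,2^{-j}$. Hence the integral in (1) is at most $C(N^{-1}+\sum_{j=0}^J2^{-j\theta}m_j)$.

Under any coupling of $\mu$ and $\nu$, the pairs separated by $\mathcal D_j$ have mass at least $m_j$. Two points $x,y$ are separated with probability at most $1\wedge(\sqrt d\,2^j|x-y|)\le C2^{j\theta}|x-y|^\theta$. Using an optimal coupling gives $\mathbb E[m_j]\le C2^{j\theta}\mathcal W_\theta(\mu,\nu)$. Now sum over $j$. ∎

## Appendix B. Proofs for the Finite Sample Error

Fix $n$ and consider intervals $p\le n$. The index $p$ is omitted from the particles, and Euler paths are interpolated in the usual way. Let $\mathbb T=\{0,2h,\dots,1\}$. Let $s^f$ and $s^c$ be the last fine and coarse grid times not exceeding $s$. Set $\mathsf d(x,y)=(|x-y|\wedge1)^\beta$ and
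$$S=h^\alpha+\max_{p\le n}\ \max_{t\in\mathbb T\setminus\{1\}}\ \frac1N\sum_i\mathbb E\,\mathsf d\big(X^i_t,Y^{\pi_t(i)}_t\big)\le2 .$$
Write $e^\star_p=\eta^{N,\star}_p-\eta^\star_p$ and $\bar e^\star_p=\bar\eta^{N,\star}_p-\bar\eta^\star_p$. For $t\in\mathbb T$, the difference of the local sampling errors is
$$\xi_t=\big(\mu^f_t-\bar\eta^{N,f}_{p-1}Q^f_t\big)-\big(\mu^c_t-\bar\eta^{N,c}_{p-1}Q^c_t\big).$$

*Proof of Theorem 3.1.* We use the results of Section B.1 and Proposition C.1. The latter applies because $\theta\ge\beta>\alpha$. Note also that $N^{-1}\le C\varrho$.

*Step 1: the distance between the clouds.* Let
$$w_p=\max_{t\in\mathbb T}\mathbb E\,\mathcal W_\theta(\mu^f_t,\mu^c_t),\qquad \bar w_p=\mathbb E\,\mathcal W_\theta(\bar\eta^{N,f}_p,\bar\eta^{N,c}_p),$$
so that $\bar w_{-1}=0$. We have
$$\mu^f_t-\mu^c_t=\xi_t+(\bar\eta^{N,f}_{p-1}-\bar\eta^{N,c}_{p-1})P_t+\bar\eta^{N,f}_{p-1}(Q^f_t-P_t)-\bar\eta^{N,c}_{p-1}(Q^c_t-P_t).$$
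Lemma B.4, the bound (8) and Proposition C.1 give
$$w_p\le C\big(\bar w_{p-1}+h^\alpha+\varrho+\sqrt{\varrho S}\big).$$
On the event $E_p$ of Lemma B.2 we can apply Lemma B.1. Off that event, the distance between the two filters is at most $2(1+R)$, with $R$ as in (10). Hence $\bar w_p\le C(w_p+N^{-1})$. By induction,
$$\max_{p\le n}(w_p+\bar w_p)\le C\big(h^\alpha+\varrho+\sqrt{\varrho S}\big).\tag{4}$$

*Step 2: the pairing cost.* Every pairing in the definition of $S$ is produced by $\Gamma$. Jensen's inequality, (1) and (4) therefore yield
$$S\le h^\alpha+CK^\gamma\big(h^\alpha+\varrho+\sqrt{\varrho S}\big)^\gamma\le C\big\{(Kh^\alpha)^\gamma+(K\varrho)^\gamma+(K^2\varrho S)^{\gamma/2}\big\}.$$
By Young's inequality, $C(K^2\varrho S)^{\gamma/2}\le S/2+C'(K^2\varrho)^{\gamma/(2-\gamma)}$. If $K^2\varrho\le1$, then also $(K\varrho)^\gamma\le(K^2\varrho)^{\gamma/(2-\gamma)}$. Otherwise we use $S\le2$. In both cases,
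$$S+N^{-1}\le C\big\{(Kh^\alpha)^\gamma+(K^2\varrho)^{\gamma/(2-\gamma)}\big\}.\tag{5}$$

*Step 3: the estimators.* Put $v=(S/N)^{1/2}+N^{-1}$. We show by induction on $p$ that $\|\Delta^N_p(\varphi)\|_2+\|\bar\Delta^N_p(\varphi)\|_2\le Cv$ for every bounded Lipschitz $\varphi$. For the predictor,
$$\Delta^N_p(\varphi)=\xi_1(\varphi)+\bar\Delta^N_{p-1}(P_1\varphi)+\bar e^f_{p-1}\big((Q^f_1-P_1)\varphi\big)-\bar e^c_{p-1}\big((Q^c_1-P_1)\varphi\big).$$
Lemma B.3(i) bounds the first term, and the induction hypothesis bounds the second. The last two have norm at most $Ch^\alpha N^{-1/2}\le Cv$, by Lemma B.2 and Proposition C.1. For $p=0$ only the first term is present, and $\varphi$ need not be bounded.

For the filter, (9) gives
$$\bar e^\star_p(\varphi)=e^\star_p\Big(\frac{G_p(\varphi-\bar\eta^\star_p(\varphi))}{\eta^\star_p(G_p)}\Big)-\frac{e^\star_p(G_p)\,\bar e^\star_p(\varphi)}{\eta^\star_p(G_p)} .$$
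By Lemma B.2, the second term has $L^2$ norm at most $C/N$. By the same lemma, the test function in the first term is uniformly within $Ch^\alpha$ of $\tilde\varphi=G_p(\varphi-\bar\eta_p(\varphi))/\eta_p(G_p)$, which is bounded and Lipschitz. Thus $\|\bar\Delta^N_p(\varphi)\|_2\le\|\Delta^N_p(\tilde\varphi)\|_2+Cv$. This completes the induction, and (5) gives the theorem. ∎

### B.1 Technical Results

We use the classical estimates for the fundamental solution [17, Chapter IV, §§11–13]. Under (D), $P_t$ has a density $p_t(x,z)$, which is a classical solution of $\partial_tp=\mathcal L_xp$. For $0<t\le2$, $k\in\{0,1,2\}$ and $|x-x'|\le\sqrt t$,
$$\begin{aligned}|\nabla_x^kp_t(x,z)|&\le Ct^{-(d+k)/2}e^{-c|x-z|^2/t},\\ |\nabla^2_xp_t(x,z)-\nabla^2_xp_t(x',z)|&\le C|x-x'|^\alpha t^{-(d+2+\alpha)/2}e^{-c|x-z|^2/t}.\end{aligned}\tag{6}$$
Let $[\psi]_\theta\le1$, where $\theta\in(0,1]$. Integrate (6) against $\psi(z)-\psi(x)$, and treat distances below and above $\sqrt t$ separately. This gives, for $k\in\{1,2\}$,
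$$\|\nabla^kP_t\psi\|\le Ct^{(\theta-k)/2},\qquad[\nabla^kP_t\psi]_\alpha\le Ct^{(\theta-k-\alpha)/2},\tag{7}$$
$$\|P_t\psi-\psi\|\le Ct^{\theta/2},\qquad[P_t\psi]_\theta\le C.\tag{8}$$

**Lemma B.1.** *Let $\theta\in(0,1]$ and $M\ge1$. If $\mu(G_p),\nu(G_p)\ge1/M$ and $\mu(V),\nu(V)\le M$, then $\mathcal W_\theta(\Psi_p(\mu),\Psi_p(\nu))\le C_M\mathcal W_\theta(\mu,\nu)$.*

*Proof.* We have
$$[\Psi_p(\mu)-\Psi_p(\nu)](\psi)=\frac{[\mu-\nu](G_p\psi_0)}{\mu(G_p)},\qquad\psi_0=\psi-\Psi_p(\nu)(\psi).\tag{9}$$
If $[\psi]_\theta\le1$, then $|\psi_0|\le C_MV^\theta$. By (A),
$$|G_p(x)-G_p(y)|\le C\big(1\wedge|x-y|/V(x)\big)\le C|x-y|^\theta V(x)^{-\theta}.$$
Therefore $[G_p\psi_0]_\theta\le C_M$. ∎

Let $R$ be the largest modulus reached by any particle in the intervals $p\le n$. The maximal displacement of one particle in one interval has Gaussian tails, uniformly in $h$. There are $2N(n+1)$ such displacements, and $R$ is at most $|x^*|$ plus $n+1$ times the largest of them. Hence
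$$\mathbb E\,e^{cR^2}\le CN.\tag{10}$$

**Lemma B.2.** *Let $p\le n$, $k\ge0$, $q\ge2$ and $m\ge1$.*

*(i) For all $l\ge0$, we have $\eta^l_p(V^k)\le C$, $\eta^l_p(G_p)\ge c$ and $\mathcal W_1(\eta^l_p,\eta_p)+\mathcal W_1(\bar\eta^l_p,\bar\eta_p)\le Ch_l^\alpha$.*

*(ii) If $|\psi|\le V^k$, then $\|e^\star_p(\psi)\|_q+\|\bar e^\star_p(\psi)\|_q\le CN^{-1/2}$, with $C$ independent of $\psi$.*

*(iii) For a suitable constant $M$, the event*
$$E_p=\{\eta^{N,\star}_p(G_p)\ge1/M,\ \eta^{N,\star}_p(V)\le M\text{ for }\star=f,c\}$$
*fails with probability at most $CN^{-m}$.*

*Proof.* We have $Q^l_1V^k\le CV^k$, and $G_p$ is bounded below on balls. The first two bounds in (i) follow by induction and Markov's inequality, and they hold for $\eta_p$ as well. The third follows by induction from (8), Proposition C.1 and Lemma B.1.

Suppose that (ii) holds for $\bar e^\star_{p-1}$, for all $k$ and $q$; this is trivial if $p=0$. Then $\mathbb E\,\bar\eta^{N,\star}_{p-1}(V^{kq})\le C$. By (I), the variable $e^\star_p(\psi)-\bar e^\star_{p-1}(Q^\star_1\psi)$ is an average of conditionally i.i.d. centred terms. The Marcinkiewicz–Zygmund inequality gives (ii) for $e^\star_p$. Markov's inequality with large $q$ then gives (iii). On $E_p$, we bound $\bar e^\star_p(\psi)$ by (9). Off $E_p$, we use $|\bar e^\star_p(\psi)|\le C(1+R)^k$, together with (10), (iii) and the Cauchy–Schwarz inequality. ∎

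Let $Z$ now denote an Euler scheme with step $h$ or $2h$, and let $\underline s$ be its last grid time not exceeding $s$. For Hölder $\psi$ and $u_s=P_{t-s}\psi$, Itô's formula gives
$$\psi(Z_t)=u_0(Z_0)+\int_0^t\nabla u_s(Z_s)^Tb(Z_{\underline s})\,dW_s+\mathcal R(Z),\tag{11}$$
where
$$\mathcal R(Z)=\int_0^t\Big\{\big(a(Z_{\underline s})-a(Z_s)\big)\cdot\nabla u_s(Z_s)+\tfrac12\big(\Sigma(Z_{\underline s})-\Sigma(Z_s)\big):\nabla^2u_s(Z_s)\Big\}ds .$$
The integrals converge at $s=t$ by (7).

The next lemma is the main estimate. The stochastic integrals are grouped according to the current pairing. The remainders are grouped by path, so that (I) applies to them.

**Lemma B.3.**

*(i) If $\varphi$ is Lipschitz, and either $\varphi$ is bounded or $p=0$, then $\mathbb E[\xi_1(\varphi)^2]\le CS/N$.*

*(ii) For $t\in\mathbb T$ and $\tau\in(0,1]$, the density of $\xi_tP_\tau$ satisfies $\mathbb E\|\xi_tP_\tau\|^2_{L^2}\le C\tau^{-(d+\beta)/2}S/N$.*

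*Proof.* We first show that, for all $s\in[0,1)$,
$$\frac1N\sum_i\mathbb E\Big[\mathsf d\big(X^i_s,Y^{\pi_s(i)}_s\big)+\big|b(X^i_{s^f})-b(Y^{\pi_s(i)}_{s^c})\big|^2\Big]\le CS.\tag{12}$$
Condition on the past at time $s^c$. Let $\delta$ be the distance within the pair at that time, truncated at $1$. During the coarse step, the coefficients of the two particles differ by at most $C(\delta^\alpha+h^{\alpha/2})$ in $L^2$. Since $\delta^{2\alpha}\le\delta^\beta$, this bounds the second term. It also shows that the difference of the two positions changes, in $L^2$, by at most
$$C\sqrt h\,(\delta^\alpha+h^{\alpha/2})\le C\big(\delta+h^{(1+\alpha)/2}\big).$$
Since $\beta(1+\alpha)/2\ge\alpha$, this bounds the first term.

Now apply (11) to each $X^i$, driven by $W^i$, and to each $Y^j$, driven by $B^j$. Subtracting conditional means given $\mathcal F_p$ yields
$$\xi_t(\psi)=\xi_0(u_0)+\frac1N\sum_i\int_0^tH^i_s\,dW^i_s+\frac1N\sum_i\mathcal R^\circ(X^i)-\frac1N\sum_j\mathcal R^\circ(Y^j).$$
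Here $\mathcal R^\circ=\mathcal R-\mathbb E[\mathcal R\mid\mathcal F_p]$ and
$$H^i_s=\nabla u_s(X^i_s)^Tb(X^i_{s^f})-\nabla u_s\big(Y^{\pi_s(i)}_s\big)^Tb\big(Y^{\pi_s(i)}_{s^c}\big).$$
By (I), the first, third and fourth terms are each an average of conditionally i.i.d. centred variables. The stochastic integrals are orthogonal. Therefore
$$\frac N4\,\mathbb E[\xi_t(\psi)^2]\le\mathbb E|u_0(X^1_0)-u_0(Y^1_0)|^2+\frac1N\sum_i\int_0^t\mathbb E|H^i_s|^2ds+\mathbb E[\mathcal R(X^1)^2]+\mathbb E[\mathcal R(Y^1)^2].\tag{13}$$

For (i), take $t=1$ and $\psi=\varphi$. The first term in (13) vanishes if $p=0$, and is at most $CS$ if $\varphi$ is bounded. By (7), $\|\nabla u_s\|\le C$ and $\|\nabla^2u_s\|\le C(1-s)^{-1/2}$. Hence
$$|\nabla u_s(x)-\nabla u_s(y)|^2\le C(1-s)^{-\beta/2}\,\mathsf d(x,y).$$
With (12), the second term in (13) is at most $CS$. Finally, $\|\mathcal R\|_2\le Ch^{\alpha/2}\int_0^1(1-s)^{-1/2}ds$ for both schemes.

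For (ii), take $\psi=p_\tau(\cdot,z)$, so that $u_s=p_r(\cdot,z)$ with $r=\tau+t-s$. We integrate (13) over $z$. By (6), $\|\nabla_x^kp_r(x,\cdot)\|_{L^2}\le Cr^{-d/4-k/2}$ for $k\le2$. Thus, for $k\in\{0,1\}$,
$$\|\nabla_x^kp_r(x,\cdot)-\nabla_x^kp_r(y,\cdot)\|^2_{L^2}\le Cr^{-d/2-k}\Big(1\wedge\frac{|x-y|^2}r\Big)\le Cr^{-(d+\beta)/2-k}\,\mathsf d(x,y).$$
By (12), the first two terms of (13) contribute at most
$$CS\Big(\tau^{-(d+\beta)/2}+\int_\tau^2r^{-(d+\beta)/2-1}dr\Big)\le CS\tau^{-(d+\beta)/2}.$$
By Minkowski's inequality in $L^2(\mathbb P\otimes dz)$, each remainder contributes at most
$$\Big(Ch^{\alpha/2}\int_\tau^2r^{-d/4-1}dr\Big)^2\le Ch^\alpha\tau^{-d/2}.\qquad∎$$

We pass from $L^2$ to the transport norm by heat smoothing, as is done in random matching problems [1].

**Lemma B.4.** *For $t\in\mathbb T$, we have $\mathbb E|\xi_t|_\theta\le C(\varrho+\sqrt{\varrho S})$.*

*Proof.* Let $\tau_0=N^{-2/d}$, and take $\psi$ with $[\psi]_\theta\le1$ and $\psi(0)=0$. Then $|\psi|\le V$ and
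$$\psi=(\psi-P_{\tau_0}\psi)+P_1\psi-\int_{\tau_0}^1P_{\tau/2}\,\mathcal LP_{\tau/2}\psi\,d\tau .$$
The total variation of $\xi_t$ is at most $4$. By (7) and (8),
$$|\xi_t|_\theta\le CN^{-\theta/d}+\|V\xi_tP_1\|_{L^1}+C\int_{\tau_0}^1\tau^{\theta/2-1}\|V\xi_tP_{\tau/2}\|_{L^1}\,d\tau .\tag{14}$$
Let $\mu$ be any of the four probability measures in $\xi_t$. By (10) and the Gaussian tails of the kernels, $\mathbb E[\mu P_\tau(e^{c|\cdot|^2})]\le CN$ for some $c>0$ and all $\tau\le1$. So the region outside a ball of radius $C\sqrt{\log2N}$ contributes at most $N^{-1}$ to $\mathbb E\|V\xi_tP_\tau\|_{L^1}$. Inside the ball we use the Cauchy–Schwarz inequality, Lemma B.3(ii) and $\beta\le\theta$. This gives
$$\mathbb E\|V\xi_tP_\tau\|_{L^1}\le N^{-1}+C(\log2N)^{(d+2)/4}\,\tau^{-(d+\theta)/4}\sqrt{S/N}.$$
Since $\theta\le d$,
$$N^{-1/2}\int_{\tau_0}^1\tau^{(\theta-d)/4-1}d\tau\le N^{-1/2}\tau_0^{(\theta-d)/4}\log(1/\tau_0)\le2N^{-\theta/(2d)}\log 2N .$$
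Substituting into (14) proves the claim, because $(d+6)/2\le d+3$. ∎

## Appendix C. Proofs for the Weak Error

In this appendix $Z$ is the Euler scheme with step $h=h_l$, $l\ge0$, started at an arbitrary point. Constants do not depend on that point. Let $\rho_k$ be the density of $Z_{kh}$, and let $g_A$ be the centred Gaussian density with covariance $A$.

**Proposition C.1.** *If $\theta\in(\alpha,1]$ and $t\le1$ is a multiple of $h$, then $\|Q^l_t\psi-P_t\psi\|\le C[\psi]_\theta\,h^\alpha$, with $C$ independent of $\psi$ and $t$.*

*Proof.* Let $\sigma$ be an entry of $a$ or $\Sigma$. We claim that, for every bounded $\alpha$-Hölder $F$ and $s\in(0,1]$,
$$\big|\mathbb E\big[(\sigma(Z_{\underline s})-\sigma(Z_s))F(Z_s)\big]\big|\le Ch^\alpha\big([F]_\alpha+s^{-\alpha/2}\|F\|\big).\tag{15}$$
Given this, (11) and (7) bound the error by
$$C[\psi]_\theta h^\alpha\int_0^t\Big\{(t-s)^{(\theta-\alpha)/2-1}+s^{-\alpha/2}(t-s)^{\theta/2-1}\Big\}ds\le C[\psi]_\theta h^\alpha .$$

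If $s<h$, the left side of (15) is at most $Cs^{\alpha/2}\|F\|$, which suffices. Otherwise write $s=kh+\tau$ with $k\ge1$. We may assume $0<\tau<h$. Replace $F(Z_s)$ by $F(Z_{kh})$, and remove the drift of the last step from $\sigma(Z_s)$. These changes cost at most $Ch^\alpha([F]_\alpha+\|F\|)$. With $m=\rho_kF$, what remains is
$$I=\iint\big(\sigma(y)-\sigma(y+v)\big)\,m(y)\,g_{\tau\Sigma(y)}(v)\,dv\,dy .$$
Substitute $(y,v)\mapsto(y+v,-v)$ and average the two expressions for $I$. This gives
$$|I|\le C\iint|v|^\alpha\,\big|m(y)g_{\tau\Sigma(y)}(v)-m(y+v)g_{\tau\Sigma(y+v)}(v)\big|\,dv\,dy .$$
Let $g$ be a centred Gaussian density whose covariance is a large constant times $\tau$ times the identity. By (D),
$$g_{\tau\Sigma(y)}(v)\le Cg(v),\qquad|g_{\tau\Sigma(y)}(v)-g_{\tau\Sigma(y+v)}(v)|\le C|v|^\alpha g(v).$$
Moreover,
$$\int|m(y+v)-m(y)|\,dy\le[F]_\alpha|v|^\alpha+\|F\|\,|v|\,\|\nabla\rho_k\|_{L^1}.$$
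By Lemma C.1 below, $|I|\le Ch^\alpha\big([F]_\alpha+\|F\|+(kh)^{-\alpha/2}\|F\|\big)$. Since $kh\ge s/2$, this proves (15). ∎

The lemma combines the coefficient-freezing method of [6] with an iteration over scales of Campanato type.

**Lemma C.1.** *For $1\le k\le1/h$, we have $\|\nabla\rho_k\|_{L^1}\le Ch^{-1/2}k^{-\alpha/2}$.*

*Proof.* For $r\in(0,1]$, let $\Sigma_r$ be a mollification of $\Sigma$ at scale $r$. It is uniformly positive definite, with $\|\Sigma_r-\Sigma\|\le Cr^\alpha$ and $\|\nabla^j\Sigma_r\|\le Cr^{\alpha-j}$ for $j=1,2$. Define
$$T_r\psi(y)=\int g_{r^2\Sigma_r(y)}(z-y)\,\psi(z)\,dz.$$
Differentiating the kernel and integrating by parts gives
$$\|\nabla^jT_r\psi\|\le C_0r^{-j}\|\psi\|\quad(j=0,1,2),\qquad\|T_r\partial_i\psi-\partial_iT_r\psi\|\le Cr^{\alpha-1}\|\psi\|.\tag{16}$$
Let $\omega_k(r)$ be the supremum of $|\mathbb E\,\partial_i\psi(Z_{kh})|$ over all $i$ and all $\psi\in\mathcal C^2$ with $\|\nabla^j\psi\|\le r^{1-j}$ for $j=0,1,2$. Then $\omega_k(r)\le1$.

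Fix an integer $\Lambda\ge2$ with $C_0/\Lambda\le\Lambda^{-\alpha}/2$, which is possible because $\alpha<1$. Let $r=\Lambda^m\sqrt h$ and $r'=\Lambda r$, and suppose that $k'=k-\Lambda^{2m+2}\ge0$. The interval $[k'h,kh]$ has length $r'^2$, so
$$\big\|Z_{kh}-Z_{k'h}-b(Z_{k'h})(W_{kh}-W_{k'h})\big\|_2\le Cr^{1+\alpha}.$$
Replacing $\Sigma$ by $\Sigma_{r'}$ changes the law of the Gaussian increment by at most $Cr^\alpha$ in total variation. For $\psi$ as in the definition of $\omega_k(r)$, these two facts and (16) give
$$|\mathbb E\,\partial_i\psi(Z_{kh})|\le|\mathbb E\,\partial_iT_{r'}\psi(Z_{k'h})|+Cr^\alpha\le\frac{C_0}\Lambda\,\omega_{k'}(r')+Cr^\alpha .$$
Thus
$$r^{-\alpha}\omega_k(r)\le\tfrac12\,r'^{-\alpha}\omega_{k'}(r')+C.$$
Iterate from $r=\sqrt h$ for as long as the time index stays non-negative. The final scale is at least $c\sqrt{(k+1)h}$, and there we use $\omega\le1$. We obtain $\omega_k(\sqrt h)\le C(k+1)^{-\alpha/2}$ for $0\le k<1/h$.

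Finally, let $r=\sqrt h$, and let $\psi$ be smooth and compactly supported with $\|\psi\|\le r$. The gradients in $z$ of $g_{h\Sigma(y)}(z-y-ha(y))$ and $g_{h\Sigma_r(y)}(z-y)$ differ by at most $Cr^{\alpha-1}$ in $L^1$. Integration by parts gives $\|(Q^l_h-T_r)\partial_i\psi\|\le Cr^\alpha$. By (16),
$$|\mathbb E\,\partial_i\psi(Z_{kh})|\le C_0\,\omega_{k-1}(r)+Cr^\alpha\le Ck^{-\alpha/2}.$$
The supremum of the left side over $\psi$ is $\sqrt h\,\|\partial_i\rho_k\|_{L^1}$. ∎

## Appendix D. Proofs for the Example

**Lemma D.1.** *Let $b$ be given by (3), let $r\in(0,1]$ and let $r\le|z|\le2r$. If $\zeta$ is Gaussian with any mean and with variance in $[r^2/2,\|b\|^2r^2]$, then*
$$\mathbb E\big[(b(\zeta+z)-b(\zeta))^2\big]\ge cr^{2\alpha},\qquad\operatorname{Var}b(\zeta)\ge cr^{2\alpha}.$$

*Proof.* Let $x$ be the mean of $\zeta$ and put $F(v)=b(x+v+z)-b(x+v)$, so that $\|F\|\le Cr^\alpha$. Choose $j\ge0$ with $2^jr\in[1,2)$. Take a complex Schwartz function $\chi$ such that $\lambda\mapsto\int e^{\mathrm i\lambda v}\chi(v)dv$ is supported in $(1/2,2)$ and equals $1$ at $\lambda=1$. Only one frequency of $b$ survives integration against $\chi$, and
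$$\Big|\int F(2^{-j}v)\chi(v)\,dv\Big|=\tfrac12\,2^{-j\alpha}\,\big|e^{\mathrm i2^jz}-1\big|\ge cr^\alpha,$$
because $1\le2^j|z|<4$. For a large constant $M$, the region $|v|>M$ contributes at most $cr^\alpha/2$. The Cauchy–Schwarz inequality then gives
$$\int_{|v|\le Mr}F(v)^2dv\ge cr^{1+2\alpha}.$$
The density of $\zeta-x$ is at least $c/r$ on $|v|\le(M+2)r$, which proves the first bound. For the second, use $F(v)^2\le2(b(x+v+z)-\mathbb Eb(\zeta))^2+2(b(x+v)-\mathbb Eb(\zeta))^2$. ∎

*Proof of Theorem 4.1.* (i) Since $a=0$ and $\varphi(x)=x$, the Itô isometry gives
$$N\,\mathbb E[\Delta^N_0(\varphi)^2]=\frac1N\sum_i\int_0^1\mathbb E\Big[\big(b(X^i_{s^f})-b(Y^{\pi_s(i)}_{s^c})\big)^2\Big]ds .$$
Let $s$ lie in the second half of a coarse step. Condition on the past at time $s^c$, including the permutation. Then $Y^{\pi_s(i)}_{s^c}$ is fixed, while $X^i_{s^f}$ is Gaussian with variance in $[h,\|b\|^2h]$. By Lemma D.1 with $r=\sqrt h$, the conditional expectation is at least $ch^\alpha$.

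(ii) The pairs of paths are now i.i.d. The quantity to bound is $\mathbb E[D_1^2]$, where $D=X-Y$ is the martingale given by one pair. It suffices to prove $\mathbb E|D_1|\ge c\,\ell(h)$.

Consider scales $r=2^k\sqrt h\le r_0$ with $k\ge k_0$. The constants $k_0\ge1$ and $r_0\le1/2$ are chosen below, and $h$ is so small that $2^{k_0}\sqrt h\le r_0$. For $s\in\mathbb T\cap[0,1/2]$, define
$$A_{k,s}=\{r\le|D_s|\le2r\}\quad(k>k_0),\qquad A_{k_0,s}=\{|D_s|\le2r\}.$$
Put $\delta=D_{s+r^2}-D_s$. We claim that on $A_{k,s}$, conditionally on the past at time $s$,
$$\mathbb E[\delta^2\wedge r^2]\ge cr^{2+2\alpha}.\tag{17}$$
All norms in the proof of this claim are conditional.

For $t\in[s,s+r^2]$, both $b(X_{t^f})$ and $b(Y_{t^c})$ are within $Cr^\alpha$ of $b(X_s)$ in $L^4$. Hence $\|\delta\|_4\le Cr^{1+\alpha}$. With $\zeta_t=Y_s+b(X_s)(W_t-W_s)$, we also get
$$\|Y_{t^c}-\zeta_t\|_2+\|X_{t^f}-\zeta_t-D_s\|_2\le C(r^{1+\alpha}+\sqrt h).$$
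If $k>k_0$ and $t-s\ge r^2/2$, Lemma D.1 and Hölder continuity yield
$$\|b(X_{t^f})-b(Y_{t^c})\|_2\ge r^\alpha\big\{c-C(r_0^\alpha+2^{-k_0})^\alpha\big\}.$$
Choose $k_0$ large and $r_0$ small, so that the bracket is at least $c/2$. The Itô isometry gives $\mathbb E[\delta^2]\ge cr^{2+2\alpha}$. For $k=k_0$, the argument of part (i) gives $\mathbb E[\delta^2]\ge cr^2h^\alpha$, which is the same bound with another constant. Since $\delta^2\wedge r^2\ge\delta^2-\delta^4/r^2$, the claim (17) follows after decreasing $r_0$.

Let $\Phi(z)=\sqrt{r^2+z^2}$ and $m(t)=\mathbb E\,\Phi(D_t)$. The function $\Phi$ is convex and $1$-Lipschitz, with $\Phi''\ge c/r$ on $[-3r,3r]$. Thus $m$ is non-decreasing, and for $|z|\le2r$,
$$\Phi(z+\delta)-\Phi(z)-\Phi'(z)\delta\ge c\,(\delta^2\wedge r^2)/r .$$
By (17) and the martingale property, $m(s+r^2)-m(s)\ge cr^{1+2\alpha}\,\mathbb P(A_{k,s})$. Sum over $s\in\mathbb T\cap[0,1/2]$. Each coarse increment of $m$ is counted at most $r^2/(2h)$ times, and $m(1)-m(0)\le\mathbb E|D_1|$. Therefore
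$$2h\sum_s\mathbb P(A_{k,s})\le Cr^{1-2\alpha}\,\mathbb E|D_1| .$$
For each $s$, the events $A_{k,s}$ cover $\{|D_s|\le r_0\}$, and $\mathbb P(|D_s|>r_0)\le\mathbb E|D_1|/r_0$. Summing over the scales gives
$$\frac12\le C\,\mathbb E|D_1|\Big(1+\sum_k(2^k\sqrt h)^{1-2\alpha}\Big)\le\frac{C\,\mathbb E|D_1|}{\ell(h)} .\qquad∎$$

## References

1. L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173 (2019).
2. M. Ballesio, A. Jasra, E. von Schwerin and R. Tempone. A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981 (2020).
3. M. T. Barlow. One-dimensional stochastic differential equations with no strong solution. *J. London Math. Soc.* 26 (1982).
4. J. Beh, P. Del Moral and A. Jasra. Multilevel filtering on manifolds with light Schrödinger bridges. arXiv:2611.22443 (2026).
5. D. Belomestny and T. Nagapetyan. Multilevel path simulation for weak approximation schemes with application to Lévy-driven SDEs. *Bernoulli* 23 (2017).
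6. A. Debussche and N. Fournier. Existence of densities for stable-like driven SDE's with Hölder continuous coefficients. *J. Funct. Anal.* 264 (2013).
7. P. Del Moral. *Feynman–Kac Formulae*. Springer (2004).
8. J. Fontbona, H. Guérin and S. Méléard. Measurability of optimal transportation and convergence rate for Landau type interacting particle systems. *Probab. Theory Related Fields* 143 (2009).
9. M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77 (2015).
10. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008).
11. A. Gregory, C. J. Cotter and S. Reich. Multilevel ensemble transform particle filtering. *SIAM J. Sci. Comput.* 38 (2016).
12. I. Gyöngy and M. Rásonyi. A note on Euler approximations for SDEs with Hölder continuous diffusion coefficients. *Stochastic Process. Appl.* 121 (2011).
13. P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Third International Workshop on Statistical and Computational Theories of Vision* (2003).
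14. A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou. Multilevel particle filters. *SIAM J. Numer. Anal.* 55 (2017).
15. A. Jasra and F. Yu. Central limit theorems for coupled particle filters. *Adv. Appl. Probab.* 52 (2020).
16. V. Konakov and S. Menozzi. Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients. *Electron. J. Probab.* 22 (2017).
17. O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society (1968).
18. P. L'Ecuyer, C. Lécot and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Oper. Res.* 56 (2008).
19. A. Mijatović and R. Palfray. A weak MLMC scheme for Lévy-copula-driven SDEs with applications to the pricing of credit, equity and interest rate derivatives. arXiv:2211.02528 (2022).
20. R. Mikulevičius and E. Platen. Rate of convergence of the Euler approximation for diffusion processes. *Math. Nachr.* 151 (1991).
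21. D. Sen, A. H. Thiery and A. Jasra. On coupling particle filter trajectories. *Stat. Comput.* 28 (2018).
22. D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer (1979).
23. K. Zhao and A. Jasra. On sequential entropic optimal transport filter and its multilevel variants. arXiv:2611.01752 (2026).
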